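\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand*{\E}{\mathbb{E}}

\begin{document}
\title{The prevention equivalent of abstinence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abstinence can make the pool of partners riskier, but when does it increase the number of people infected? Suppose that matching is random, activity does not depend on one's own infection status, and the less active cut back proportionally more. For any activity distribution with finite variance and any strictly concave risk function, abstinence then increases long-run prevalence at some transmissibility if and only if it increases the mean plus the variance-to-mean ratio of activity. It is never worse than multiplying transmissibility by the factor by which this statistic changes, and no smaller multiplier has this property. Under a natural condition on the initial state, the bound also holds at every date of an SIS epidemic, even if behaviour keeps changing, and for cumulative infections in an SIR epidemic after a one-time change. For arbitrary responses and an unknown activity distribution, an explicit condition on pairs of activity levels characterises the best long-run multiplier. The condition is the same for SIS prevalence and SIR final size.
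\end{abstract}

A campaign for fewer partners removes matches, which slows an infection. It also changes who remains available, which may speed the infection up. \cite{heinsalu2019} shows that a uniformly stronger preference for abstinence raises the infected fraction of the partner pool, whereas prevention lowers it. That analysis has two types of people with fixed infection rates. It therefore leaves open whether more people end up infected, and how a campaign compares with prevention once infection rates respond.

This paper answers these questions for a large population with random matching, in which activity has finite variance and does not depend on one's own infection status. Call a programme \emph{regressive} if the less active give up a larger share of their matches. A uniform shift of quadratic preferences is regressive, and the evidence surveyed by \cite{heinsalu2019} suggests that abstinence education is too. Let $C$ be the mean of activity plus its variance divided by its mean, and let the programme multiply $C$ by $\kappa$. The main result (Theorem~\ref{thm:main}) is that a regressive programme leaves at most as many people infected in the long run as multiplying transmissibility by $\kappa$ at unchanged behaviour. No smaller multiplier gives this guarantee. If $\kappa\leq1$, then the programme does not raise prevalence at any transmissibility. If $\kappa>1$, then at some transmissibility it makes a disease-free society endemic.

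The bound also covers the transition, for example when the programme starts in a steady state or during an epidemic that grew from a uniform seed. For a disease without immunity (SIS), it holds at every date, however behaviour varies over time. For a disease with permanent immunity (SIR), it holds for cumulative infections at every date, provided behaviour stays constant after the programme starts. The latter case applies to social distancing.

The statistic $C$ is well known to determine whether a disease can invade. The new finding is that for regressive programmes, invasion is the worst case. This cannot be shown type by type, because pool prevalence may rise while $C$ falls, and anyone who does not cut back is then at greater risk. Nor is it true of all programmes. One that is not regressive can cut $C$ by $70\%$ and raise prevalence more than eightfold.

The second result (Theorem~\ref{thm:robust}) allows any response and an unknown distribution of activity. For a class of diseases that includes the SIS and SIR models, it finds the best long-run multiplier valid in every population. The answer is the same throughout the class. It implies a rule of two: long-run prevalence does not rise if nobody's logarithmic cut in activity exceeds twice that of anyone more active.

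\subsection*{Literature}

\cite{whitaker1992}, \cite{kremer1994} and \cite{kremer1998} discovered that reducing the activity of people with few partners can increase long-run prevalence. The last two papers calculate activity levels below which a small reduction has this effect. \cite{kremer1996} adds the choice of activity. \cite{heinsalu2019,heinsalu2021} contrasts changes in preferences with prevention, and this contrast motivates the comparison made here. The present results evaluate changes of any size made by all types at once.

That the basic reproduction number $R_0$ is proportional to $C$ is classical \citep{may1987}. \cite{andreasen2011} and \cite{clancy2013} study how heterogeneity affects an epidemic at fixed $R_0$. The latter also compare two heterogeneous populations using majorisation. \cite{bootsma2023} survey this area, including explicit results for gamma-distributed activity. When everyone has the same initial activity, the long-run part of Theorem~\ref{thm:main} reduces to the known fact that heterogeneous activity lowers prevalence at fixed $R_0$. The theorem allows any initial distribution, intervention during an epidemic and, in the SIS model, activity that varies over time.

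In economics, the closest comparison is in \cite{jackson2007}. They order steady-state SIS prevalence when both the degree distribution and its size-biased version are ordered by first-order dominance. They also show that the effect of a mean-preserving spread depends on transmissibility. Abstinence by the least active can shift the two distributions in opposite directions, which is the case of interest here. \cite{leskela2017} compare giant components of random graphs under the increasing concave order, sufficiently far above the threshold. \cite{bizzotto2026} bound epidemic size when contact totals are known and the mixing pattern is not. Theorem~\ref{thm:robust} instead fixes the mixing pattern and leaves the composition of the population unknown.

\section{Random matching with endogenous infection rates}
\label{sec:model}

There is a unit mass of people, and $\E$ is the average over them. Write $\E[X;B]$ for $\E[X\mathbf{1}_B]$. An activity profile $i\geq0$ gives each person's rate of matching, with $\E i>0$ and $\E i^2<\infty$. A person's activity does not depend on whether that person is infected. Partners are drawn in proportion to their activity. If $Y$ is a person's probability of being infected, then \emph{prevalence} is $\E Y$ and \emph{pool prevalence} is $W:=\E[iY]/\E i$. Define
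\[
C(i):=\frac{\E i^2}{\E i}=\E i+\frac{\operatorname{Var}i}{\E i}.
\]

Baseline activity is $a>0$; people who are always inactive are omitted. A \emph{programme} changes activity to $b\geq0$. People with the same $a$ may have different $b$. The profile $b$ includes all equilibrium responses, and no assumption on preferences is made until Proposition~\ref{prop:pref}. Prevention multiplies the transmissibility $\beta>0$ by a common factor. The paper considers three descriptions of the disease.

\paragraph{The long run.}
A \emph{risk function} is an increasing, strictly concave $\phi:[0,\infty)\to[0,1)$ with $\phi(0)=0$ and $\phi'(0)=1$. A person is infected with probability $\phi(\lambda i)$, where $\lambda=\beta W$ is the largest solution of
\begin{equation}
\label{steady}
\lambda=\beta\,\frac{\E[i\,\phi(\lambda i)]}{\E i}.
\end{equation}
Long-run prevalence is $P(i,\beta):=\E\phi(\lambda i)$. If nobody is active, set $P=W=0$. The steady state of the SIS model, or of the model with population turnover in \cite{kremer1996}, has $\phi(z)=z/(1+z)$. The final size of an SIR epidemic has $\phi(z)=1-e^{-z}$.

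The right side of~(\ref{steady}) divided by $\lambda$ is continuous and decreases strictly from $R_0:=\beta C(i)$ to zero. Hence $P(i,\beta)>0$ if and only if $\beta C(i)>1$, and for every $\lambda'>0$,
\begin{equation}
\label{super}
\beta\,\E[i\,\phi(\lambda' i)]/\E i\leq\lambda'\quad\text{implies}\quad\lambda\leq\lambda'.
\end{equation}
Rescaling $\lambda$ shows that $P(ki,\beta)=P(i,k\beta)$ for $k>0$.

\paragraph{The SIS epidemic.}
The programme starts at date $0$, when a person is infected with probability $Y_0=y(a)$. Infected people recover, or are replaced by susceptibles, at rate one. Activity $i_t$ is jointly measurable in the date and the person, and transmissibility may also depend on the date:
\begin{equation}
\label{sis}
\dot Y_t=\beta_t\,i_tW_t(1-Y_t)-Y_t,\qquad W_t=\E[i_tY_t]/\E i_t.
\end{equation}

\paragraph{The SIR epidemic.}
Here activity is constant from date $0$, and $Y_t$ is the probability of ever having been infected, with $Y_0=y(a)$. Infectiousness $s$ units of time after infection is $A(s)\geq0$, where $A$ is bounded and integrates to one. Let $J_t(a)\in[0,1]$ be a person's expected total infectiousness during $[0,t]$ from an infection acquired before date $0$. The cumulative exposure $\Lambda(t)$ per unit of activity satisfies the Kermack--McKendrick renewal equation (see \citealp{bootsma2023}):
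\begin{equation}
\label{sir}
\begin{aligned}
Y_t&=y(a)+(1-y(a))\big(1-e^{-i\Lambda(t)}\big),\\
\Lambda(t)&=\frac{\beta}{\E i}\,\E\Big[i\Big(J_t(a)+\int_0^tA(t-s)(Y_s-Y_0)\,ds\Big)\Big].
\end{aligned}
\end{equation}

In both epidemics, the initial state is assumed to satisfy
\begin{equation}
\label{initial}
y(a)\text{ is nondecreasing, and }y(a)/a\text{ and }J_t(a)/a\text{ are nonincreasing in }a.
\end{equation}
The condition on $J_t$ is relevant only to the SIR epidemic. Assumption~(\ref{initial}) holds in the baseline SIS steady state. It also holds whenever the infection was seeded uniformly at an earlier date and has since spread under baseline behaviour.\footnote{In the SIS epidemic, formula~(\ref{explicit}) in the Appendix shows that the infection probability is then nonnegative, nondecreasing and concave in $a$. The same is true in the SIR epidemic. There, incidence at each past date is proportional to $ae^{-a\Lambda}$ for some $\Lambda\geq0$, and $J_t$ is a constant plus a nonnegative mixture of these incidences.}

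\section{Comparing abstinence with prevention}
\label{sec:results}

This section first takes the population as known, then derives behaviour from preferences, and finally lets the population be unknown.

People with baseline activity at most $x$ contribute $\E[a^2;a\leq x]/\E a$ to $C(a)$. Let $\kappa(b)$ be the largest factor by which the programme multiplies such a contribution:
\begin{equation}
\label{kappa}
\kappa(b):=\sup_{x:\,\Pr(a\leq x)>0}\ \frac{\E[b^2;a\leq x]/\E b}{\E[a^2;a\leq x]/\E a}.
\end{equation}
Letting $x\to\infty$ gives $\kappa(b)\geq C(b)/C(a)$. The programme is \emph{regressive} if $\E[(b/a)^2\mid a]$ is nondecreasing in $a$. When $b$ is a function of $a$, this means that the more active retain a weakly larger share of their matches.

\begin{thm}
\label{thm:main}
Fix any baseline $a$ and any $\beta>0$.
\begin{enumerate}[(i)]
\item For any programme $b$, finite $k\geq\kappa(b)$ and risk function, $P(b,\beta)\leq P(a,k\beta)$.
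\item In the SIS epidemic, let activity be $b_t$ and let $k_t\geq\kappa(b_t)$ be measurable and locally bounded. At every date, $\E Y_t$ is at most its value under activity $a$ and transmissibility $k_t\beta$, from the same initial state satisfying~(\ref{initial}).
\item In the SIR epidemic, let activity be $b$ and let $k\geq\kappa(b)$ be finite. At every date, $\E Y_t$ is at most its value under activity $a$ and transmissibility $k\beta$, from the same initial state satisfying~(\ref{initial}).
\end{enumerate}
If $b$ is regressive, then $\kappa(b)=C(b)/C(a)$, and for each risk function this is the smallest $k$ such that $P(b,\beta)\leq P(a,k\beta)$ for all $\beta$. In particular, a regressive programme increases long-run prevalence for some $\beta$ if and only if $C(b)>C(a)$.
\end{thm}

The proof is in the Appendix. Its idea is to divide the effect of a thinner pool equally between the two sides of a match. Two people match at a rate proportional to $bb'/\E b$, where the prime marks the second person. Write
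\begin{equation}
\label{split}
\frac{bb'}{\E b}=k\,\frac{(av)(a'v')}{\E a},\qquad v:=\frac{\gamma b}{a},\qquad\gamma:=\sqrt{\frac{\E a}{k\,\E b}}.
\end{equation}
The programme thus multiplies transmissibility by $k$, and multiplies each person's exposure and onward transmission by $v$. Call a profile $v\geq0$ \emph{admissible} if
\[
\E[a^2v^2;a\leq x]\leq\E[a^2;a\leq x]\quad\text{for all }x.
\]
The profile in~(\ref{split}) is admissible exactly when $k\geq\kappa(b)$. The constant $1$ is admissible, and by Jensen's inequality so is any weighted average of admissible profiles. The next lemma shows that admissible profiles cannot increase transmission, even if people catch the disease under one and pass it on under another.

\begin{lemma}
\label{lem:key}
Let $u,v$ be admissible. Let $\sigma\geq0$ be nonincreasing on $(0,\infty)$, and let $f$ be continuous, concave and nondecreasing on $[0,\infty)$ with $f(0)=0$. Then
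\begin{align}
\E[a\,u\,\sigma(a)f(av)]&\leq\E[a\,\sigma(a)f(a)],\label{key1}\\
\E[\sigma(a)f(av)]&\leq\E[\sigma(a)f(a)].\label{key2}
\end{align}
\end{lemma}
\begin{proof}
Admissibility extends by monotone convergence to every interval of values of $a$ with left endpoint zero. Integrating over level sets gives $\E[a^2v^2g(a)]\leq\E[a^2g(a)]$ for every nonincreasing $g\geq0$, and likewise for $u$.

Let $f'$ be the right derivative. Both $af'(a)$ and $f(a)-af'(a)$ are nonnegative. Use the tangent to $f$ at $a$, and then $2u\leq1+u^2$ and $2uv\leq u^2+v^2$, to obtain
\begin{align*}
uf(av)&\leq u\,[f(a)-af'(a)]+uv\,af'(a)\\
&\leq\tfrac12[f(a)-af'(a)]+\tfrac12u^2f(a)+\tfrac12v^2af'(a).
\end{align*}
Multiply by $a\sigma(a)$ and take expectations. The functions $\sigma(a)f(a)/a$ and $\sigma(a)f'(a)$ are nonincreasing, so replacing $u^2$ and $v^2$ by $1$ can only raise the right side. This yields~(\ref{key1}). Taking $u=1$ and $\sigma(a)/a$ in place of $\sigma(a)$ yields~(\ref{key2}).
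\end{proof}

The following examples use $\phi(z)=z/(1+z)$. The first shows that the adverse selection of \cite{heinsalu2019} can persist in the long run while prevalence falls. The second shows that without regressivity, $C(b)/C(a)$ cannot replace $\kappa(b)$.

\begin{example}
Two equally common types have activities $1$ and $4$, and $\beta=50/37$. Then $\lambda=1$, $W=0.74$ and $P=0.65$. If everyone gives up one unit of activity, then $W$ rises to $113/150\approx0.753$, but $P$ falls to $113/300\approx0.377$. The statistic $C$ falls from $17/5$ to $3$. At every $\beta$, this programme is therefore at least as effective as preventing $2/17$ of transmissions.
\end{example}

\begin{example}
Three types have masses proportional to $9$, $1$, $10^{-7}$ and activities $1/2$, $2$, $2\cdot10^4$, so $C(a)\approx7.11$. Let $\beta=1$. Use $\phi(z)\leq z$ for the first two types and $\phi\leq1$ for the third in~(\ref{steady}). This gives $6.502\lambda\leq6.25\lambda+0.002$, so $P(a,1)\leq\lambda\E a<0.006$. If the first and third types abstain, then $C$ falls to $2$. Half of the second type is now infected, so $P(b,1)\approx0.05$.
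\end{example}

Theorem~\ref{thm:main} can be expressed in terms of preferences. Following \cite{heinsalu2019}, let type $\theta$ choose $i\geq0$ to maximise
\[
(\theta-\tau-cW)\,i-\psi i^2.
\]
Here $c,\psi>0$, and $\tau\geq0$ is the strength of a uniform abstinence campaign. Allow any distribution of $\theta>0$ with finite variance, and fix a risk function. At the effective price $p=\tau+cW$, activity is $i_p=(\theta-p)_+/(2\psi)$ and the payoff is $\psi i_p^2$. Let $w(p)$ be the long-run pool prevalence under $i_p$. An \emph{equilibrium} is a solution of $p=\tau+cw(p)$. The smallest solution exists, as shown in the Appendix, and is Pareto dominant.

\begin{prop}
\label{prop:pref}
The following are equivalent.
\begin{enumerate}[(a)]
\item At every $p\geq0$ with $\Pr(\theta>p)>0$, the standard deviation of $i_p$ among active people is at most its mean among them.
\item For all $\beta>0$ and $0\leq\tau<\tau'$, prevalence in every equilibrium at $\tau'$ is at most that in the Pareto dominant equilibrium at $\tau$.
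\end{enumerate}
If (a) fails, then for some $\beta$ and $\tau<\tau'$, the Pareto dominant equilibrium at $\tau$ is disease-free and every equilibrium at $\tau'$ has positive prevalence.
\end{prop}

Condition (a) holds if $\theta$ has a log-concave density, because a log-concave distribution on $[0,\infty)$ has coefficient of variation at most one \citep{barlow1975}. It fails for Pareto distributions. With two types, the squared coefficient of variation is at most $(1-\alpha)/\alpha$, where $\alpha$ is the share of the high type. A uniform campaign that starts from the Pareto dominant equilibrium can thus increase long-run prevalence only if the high type is a minority.

A policymaker may know how people with each baseline activity respond, without knowing how common they are. A \emph{response rule} on a Borel set $X\subseteq(0,\infty)$ specifies the distribution of $b$ given $a=x$ for each $x\in X$. It need not be regressive. Write
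\[
m(x):=\E[b/a\mid a=x],\qquad q(x):=\E[(b/a)^2\mid a=x]<\infty.
\]
A \emph{population} is any distribution of $a$ on $X$ for which $a$ and $b$ have finite variance.

Call a risk function \emph{regular} if $\phi(z)=1-\mathrm{E}\,e^{-zT}$, where the duration of exposure $T\geq0$ has mean one and either is constant or has a log-concave density. Constant $T$ gives the SIR final size and exponential $T$ the SIS steady state. The class also includes incurable infections in a stationary population whose exit rate is nondecreasing in age and unaffected by infection. In that case $T$ is age, whose density is proportional to a log-concave survival function.

\begin{thm}
\label{thm:robust}
Fix a regular risk function, a response rule and $k>0$. Then $P(b,\beta)\leq P(a,k\beta)$ for every population and every $\beta>0$ if and only if $q\leq km$ on $X$ and, for all $L<H$ in $X$,
\begin{equation}
\label{pair}
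k\,[m(H)-m(L)]\,(H-L)\leq\Big(\sqrt{H[km(H)-q(H)]}+\sqrt{L[km(L)-q(L)]}\Big)^2.
\end{equation}
If the condition fails, then $P(b,\beta)>0=P(a,k\beta)$ for some $\beta$ and some population with at most two baseline activity levels.
\end{thm}

The proof is in the Appendix. Setting $k=1$ characterises the rules that never increase long-run prevalence. The risk function does not appear in~(\ref{pair}), so a rule with this property for one regular disease has it for all of them.

The condition distinguishes abstaining from cutting back. If each person either quits or carries on as before, then $q=m$ and the right side of~(\ref{pair}) vanishes at $k=1$. Such a rule never increases long-run prevalence exactly when the more active are at least as likely to quit. Partial cuts leave more room. When $b\leq a$, it suffices that $q(H)\leq m(L)$ for all $L<H$, because the left side of~(\ref{pair}) is then at most $H[m(H)-q(H)]$. For a deterministic rule this reads $m(H)^2\leq m(L)$, which is the rule of two. For example, if the more active cut their matches by $30\%$, the less active may cut theirs by up to $51\%$. Dividing~(\ref{pair}) by $H$ and letting $L/H\to0$ at fixed retained shares shows that the factor two cannot be improved uniformly in $L$ and $H$.

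\section{Discussion}
\label{sec:discussion}

The comparison extends beyond a single pool. Divide the population into finitely many groups, such as sexes, ages or regions, and let $\E_g$ be the average in group $g$. A susceptible member of $g$ with activity $i$ is infected at rate
\[
\frac{i}{\E_gi}\sum_jM_{gj}W_j.
\]
Here $W_j$ is the activity-weighted infectiousness of group $j$. The matrix $M\geq0$ is arbitrary and combines transmissibility with the rates of matching between groups. Let $D_g(i):=\E_gi^2/(\E_gi)^2$. Then $R_0$ is the spectral radius of the matrix with entries $D_g(i)M_{gj}$.

\begin{prop}
\label{prop:groups}
Let a constant programme be regressive within each group, and let $M$ be the matrix under the programme. Put $k_g:=D_g(b)/D_g(a)$ and take any matrix $M'$ with $M'_{gj}\geq\sqrt{k_gk_j}\,M_{gj}$. Suppose~(\ref{initial}) holds in each group. In the SIS and SIR epidemics, for every $g$ and $t$, $\E_gY_t$ is at most its value under activity $a$ and matrix $M'$. If $M'_{gj}=\sqrt{k_gk_j}\,M_{gj}$, then the two epidemics have the same $R_0$.
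\end{prop}

For example, let women and men match only with each other, so that their total activities fall in the same proportion. A programme that is regressive in each sex is then no worse than multiplying transmissibility by the geometric mean of the two sexes' ratios $C(b)/C(a)$.

The results have several limits. They do not cover lasting partnerships or behaviour that responds to one's own infection status. The prevention benchmark holds behaviour fixed, so it excludes risk compensation. The outcome is the number infected, and a campaign that lowers it may still reduce payoffs. Finally, $C(b)>C(a)$ implies more infections near the epidemic threshold, but not necessarily at high transmissibility.

Within these limits, the first two moments of activity before and after a regressive campaign determine whether it can backfire. A fall in the average number of partners is not enough to rule this out, and a rise in pool prevalence is not enough to establish it.

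\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Define $\gamma$ and $v$ by~(\ref{split}), so $av=\gamma b$ and $v$ is admissible. Let $\lambda$ be the largest solution of~(\ref{steady}) for $(a,k\beta)$. If $\lambda=0$, then $\beta C(b)\leq k\beta C(a)\leq1$, so $P(b,\beta)=0$. If $\lambda>0$, then~(\ref{key1}) with $u=v$, $\sigma=1$ and $f(z)=\phi(\lambda z)$ gives
\[
\beta\frac{\E[b\,\phi(\gamma\lambda b)]}{\E b}
=\beta\frac{\E[av\,\phi(\lambda av)]}{\gamma\E b}
\leq\beta\frac{\E[a\,\phi(\lambda a)]}{\gamma\E b}
=\frac{\lambda\E a}{k\gamma\E b}=\gamma\lambda.
\]
By~(\ref{super}) and~(\ref{key2}), $P(b,\beta)\leq\E\phi(\lambda av)\leq\E\phi(\lambda a)=P(a,k\beta)$.

(ii) For a path $\eta\geq0$ of infection hazards, the solution of $\dot Y=\eta(1-Y)-Y$ with $Y_0=y$ is
\begin{equation}
\label{explicit}
Y_t[\eta]=e^{-t}y+e^{-t}(1-y)\Big(1-e^{-\int_0^t\eta}\Big)+\int_0^te^{-(t-s)}\Big(1-e^{-\int_s^t\eta}\Big)ds.
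\end{equation}
In particular,
\begin{equation}
\label{lip}
Y_t[\eta]\leq Y_t[\eta']+\int_0^t(\eta_s-\eta'_s)_+\,ds.
\end{equation}
Define the admissible profile $v_t$ from $b_t,k_t$ by~(\ref{split}). The hazard under the programme is $av_t\xi_t$, and in the comparison epidemic it is $a\lambda_t$, where
\[
\xi_t=\frac{k_t\beta}{\E a}\,\E\big[av_tY_t[av\xi]\big],\qquad
\lambda_t=\frac{k_t\beta}{\E a}\,\E\big[aY_t[a\lambda]\big].
\]
Both paths are locally bounded, since $\E[a^2v_t^2]\leq\E a^2$.

For $s<t$, put $B=\int_s^t\lambda_r\,dr$. Then $\int_s^tav_r\lambda_r\,dr=Ba\bar v$, where $\bar v$ is a weighted average of the $v_r$, hence admissible. (Take $\bar v=1$ if $B=0$.) Apply Lemma~\ref{lem:key} with $u=v_t$ to each term of~(\ref{explicit}). For the first term, use $f(z)=z$, $\sigma(a)=y(a)/a$ and $v=1$. For the other two, use $f(z)=1-e^{-Bz}$ and $v=\bar v$, with $\sigma=1-y$ and $\sigma=1$ respectively. These $\sigma$ are nonincreasing by~(\ref{initial}). The result is
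\begin{equation}
\label{both}
\E\big[av_tY_t[av\lambda]\big]\leq\E\big[aY_t[a\lambda]\big],\qquad
\E Y_t[av\lambda]\leq\E Y_t[a\lambda].
\end{equation}
By Cauchy--Schwarz, $\E[a^2v_tv_s]\leq\E a^2$. Together with~(\ref{lip}) and~(\ref{both}), this gives
\begin{equation}
\label{gron1}
\E\big[av_tY_t[av\xi]\big]\leq\E\big[aY_t[a\lambda]\big]+\E[a^2]\int_0^t(\xi_s-\lambda_s)_+\,ds.
\end{equation}
Thus $(\xi_t-\lambda_t)_+\leq k_t\beta C(a)\int_0^t(\xi_s-\lambda_s)_+\,ds$, and Gr\"onwall's inequality gives $\xi\leq\lambda$. By~(\ref{lip}) and~(\ref{both}), $\E Y_t[av\xi]\leq\E Y_t[av\lambda]\leq\E Y_t[a\lambda]$.

(iii) Let $\Lambda$ be cumulative exposure in the comparison epidemic. Write cumulative exposure under the programme as $\gamma\Xi$. For a profile $u$ and a path $Z$, define
\[
F_t(u,Z):=\E\Big[au\Big(J_t(a)+(1-y(a))\int_0^tA(t-s)\big(1-e^{-auZ(s)}\big)ds\Big)\Big].
\]
By~(\ref{sir}) and~(\ref{split}), $\Xi(t)=k\beta F_t(v,\Xi)/\E a$ and $\Lambda(t)=k\beta F_t(1,\Lambda)/\E a$. Both are bounded. Apply~(\ref{key1}) term by term as in (ii), with $\sigma(a)=J_t(a)/a$ and $\sigma=1-y$. It gives $F_t(v,\Lambda)\leq F_t(1,\Lambda)$. Since $1-e^{-z}$ is increasing and $1$-Lipschitz on $[0,\infty)$,
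\begin{equation}
\label{gron2}
F_t(v,\Xi)\leq F_t(1,\Lambda)+\E[a^2]\,(\sup A)\int_0^t(\Xi(s)-\Lambda(s))_+\,ds.
\end{equation}
Gr\"onwall's inequality gives $\Xi\leq\Lambda$. By~(\ref{key2}), new infections up to date $t$ under the programme satisfy
\[
\E\big[(1-y(a))(1-e^{-av\Xi(t)})\big]\leq\E\big[(1-y(a))(1-e^{-a\Lambda(t)})\big].
\]
Adding $\E y(a)$ to both sides proves (iii).

Finally, let $b$ be regressive. The ratio $\E[b^2;a\leq x]/\E[a^2;a\leq x]$ is the $a^2$-weighted average of a nondecreasing function of $a$ over $\{a\leq x\}$. It is therefore nondecreasing in $x$, so $\kappa(b)=C(b)/C(a)$. If $0<k<C(b)/C(a)$, then $\beta=1/(kC(a))$ gives $P(a,k\beta)=0<P(b,\beta)$. Taking $k=1$ here and in (i) proves the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pref}]
Let $\bar\theta\leq\infty$ be the essential supremum of $\theta$. For $p<\bar\theta$ and $i=i_p$, the right side of~(\ref{steady}) divided by $\lambda$ is continuous in $p$ and strictly decreasing in $\lambda>0$. Hence $w$ is continuous below $\bar\theta$. If $\bar\theta<\infty$, then $C(i_p)\leq(\bar\theta-p)/(2\psi)$, so $w$ vanishes near and above $\bar\theta$. Thus $w$ is continuous, with values in $[0,1]$.

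The equilibria at $\tau$ therefore form a nonempty closed subset of $[\tau,\tau+c]$. Below the smallest one, $p-cw(p)<\tau$. Consequently, every equilibrium at $\tau'>\tau$ exceeds the smallest equilibrium at $\tau$, as in \cite{milgrom1994}.

Let $N_0(p)=\Pr(\theta>p)$ and $N_j(p)=\E(\theta-p)_+^j$ for $j=1,2$. On $[0,\bar\theta)$, the continuous function $2\psi C(i_p)=N_2/N_1$ has right derivative $N_0N_2/N_1^2-2$. This equals the squared coefficient of variation among the active, minus one. So (a) holds if and only if $C(i_p)$ is nonincreasing on $[0,\bar\theta)$.

Assume (a). Let $p$ be the smallest equilibrium at $\tau$ and $p'>p$ any equilibrium at $\tau'$. If $p'\geq\bar\theta$, then prevalence at $p'$ is zero. Otherwise restrict the population to $\theta>p$, which multiplies both prevalences by the same constant. The change from $a=i_p$ to $b=i_{p'}$ is regressive, because $b/a=\big(1-(p'-p)/(2\psi a)\big)_+$. Theorem~\ref{thm:main} with $k=1$ gives (b).

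If (a) fails, choose $0\leq\tau<\tau'<\bar\theta$ with $C(i_{\tau'})>C(i_\tau)$ and set $\beta=1/C(i_\tau)$. Then $w(\tau)=0$, so the smallest equilibrium at $\tau$ is $p=\tau$ and is disease-free. A disease-free equilibrium at $\tau'$ would have $p=\tau'$, but $w(\tau')>0$.
\end{proof}

The proof of Theorem~\ref{thm:robust} uses two lemmas. Write $\E^*Z:=\E[aZ]/\E a$ for the average over the baseline pool and $\Pr^*$ for the corresponding probability.

\begin{lemma}
\label{lem:pairs}
The condition of Theorem~\ref{thm:robust} holds if and only if
\begin{equation}
\label{moment}
\E^*[a\,q(a)]\leq k\,\E^*[a]\,\E^*[m(a)]
\end{equation}
in every population with at most two activity levels. In that case $m\leq k$, $q\leq k^2$, and~(\ref{moment}) holds in every population. When $\E b>0$, (\ref{moment}) is equivalent to $C(b)\leq kC(a)$.
\end{lemma}
\begin{proof}
The last statement follows from $\E^*[aq]=\E b^2/\E a$, $\E^*m=\E b/\E a$ and $\E^*a=C(a)$.

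Let $\Delta(x)=x[km(x)-q(x)]$. If $L$ and $H$ have pool shares $1-\pi$ and $\pi$, then the right side of~(\ref{moment}) minus the left equals
\[
(1-\pi)\Delta(L)+\pi\Delta(H)-\pi(1-\pi)\,k\,[m(H)-m(L)](H-L).
\]
Populations with one level require $\Delta\geq0$. Given this, nonnegativity for all $\pi$ is equivalent to~(\ref{pair}), because
\[
\inf_{0<\pi<1}\Big(\frac{\Delta(L)}{\pi}+\frac{\Delta(H)}{1-\pi}\Big)=\Big(\sqrt{\Delta(L)}+\sqrt{\Delta(H)}\Big)^2.
\]
The inequalities $m^2\leq q\leq km$ give $m\leq k$ and $q\leq k^2$.

Now take any population. Put $C=\E^*a$ and $G(x)=kC\,m(x)-xq(x)$. The populations with at most two levels and pool mean $C$ give $G(C)\geq0$ if $C\in X$, and
\[
(H-C)G(L)+(C-L)G(H)\geq0\quad\text{for }L<C<H\text{ in }X.
\]
If $a$ is not constant, integrate over $L<C$ and $H>C$ with respect to the pool distribution. Divide by $\E^*(a-C)_+=\E^*(C-a)_+>0$ to get $\E^*[G(a);a\neq C]\geq0$. In all cases $\E^*G(a)\geq0$, which is~(\ref{moment}).
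\end{proof}

\begin{lemma}
\label{lem:regular}
For a regular $\phi$, let $K(z):=\phi(z)-z(1-\phi(z))$. Then $K'\leq\phi$, and $z\mapsto K(\sqrt z)$ is nondecreasing and concave.
\end{lemma}
\begin{proof}
Differentiation gives $K'(z)=(1+z)\phi'(z)-1+\phi(z)$. By Jensen's inequality,
\[
\phi'(z)=\mathrm{E}\,[Te^{-zT}]\leq\mathrm{E}\,\frac{T}{1+zT}\leq\frac1{1+z},
\]
so $K'\leq\phi$. It remains to show that $K'(z)/z$ is nonnegative and nonincreasing. If $T=1$, this ratio is $e^{-z}$.

Otherwise let $f$ be the density of $T$. Since $T$ has mean one,
\[
Q(t):=\int_0^t(1-s)f(s)\,ds=\int_t^\infty(s-1)f(s)\,ds.
\]
Write $K'(z)=z\,\mathrm{E}[Te^{-zT}]+\mathrm{E}[(T-1)e^{-zT}]$ and substitute $e^{-zT}=1-z\int_0^Te^{-zt}dt$ in the second term. Then
\[
\frac{K'(z)}{z}=\int_0^\infty e^{-zt}\,[tf(t)-Q(t)]\,dt,
\]
so it suffices to prove $Q(t)\leq tf(t)$ almost everywhere.

The function $g(t)=e^tf(t)$ is log-concave. It is thus nondecreasing below some $t_0\in[0,\infty]$ and nonincreasing above. Take its right-continuous version and put $\rho(t)=te^{-t}$. Then $(1-t)f(t)=\rho'(t)g(t)$ and $tf(t)=\rho(t)g(t)$. Integration by parts gives
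\[
Q(t)=\rho(t)g(t)-\int_{(0,t]}\rho\,dg\quad(t<t_0),\qquad
Q(t)=\rho(t)g(t)+\int_{(t,\infty)}\rho\,dg\quad(t>t_0).
\]
In both cases $Q(t)\leq\rho(t)g(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
If the condition fails, Lemma~\ref{lem:pairs} provides a population with at most two levels that violates~(\ref{moment}). It has $\E b>0$ and $C(b)>kC(a)$. Taking $\beta=1/(kC(a))$ gives $P(b,\beta)>0=P(a,k\beta)$.

Suppose the condition holds. Replacing $b$ by $b/k$ and $\beta$ by $k\beta$ reduces the claim to $k=1$. By Lemma~\ref{lem:pairs}, $m\leq1$ and $q\leq1$. Fix a population. The case $\E b=0$ is trivial, so let $r:=\E b/\E a=\E^*m\in(0,1]$.

\emph{Step 1: for every $\lambda>0$,}
\begin{equation}
\label{exposure}
\E[b\,\phi(\lambda b/r)]\leq\E[a\,\phi(\lambda a)].
\end{equation}
The derivative of $z\mapsto\phi(\lambda z)$ decreases to zero, so $\phi(\lambda z)=\int\min\{z,x\}\,\nu(dx)$ for a nonnegative measure $\nu$. It is therefore enough to show, for each $x>0$, that
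\[
U:=\frac{\E[b\min\{b/r,x\}]}{\E a}\leq\E^*\min\{a,x\}=e+x\pi,
\]
where $e:=\E^*[a;a\leq x]$ and $\pi:=\Pr^*(a>x)$. If $e\geq xr$, this follows from $U\leq xr$.

Suppose $e<xr$, and put $d:=\E^*[1-m;a>x]\geq0$. Apply~(\ref{moment}) to the subpopulation $\{a\leq x\}$ and use $m\leq1$:
\[
\E^*[aq;a\leq x]\leq e\,\E^*[m\mid a\leq x]\leq e\,\big(\E^*[m;a\leq x]+\pi\big)=e\,(r+d).
\]
The outer inequality is trivial if the subpopulation has mass zero. In $U$, bound the minimum by $b/r$ on $\{a\leq x\}$ and by $x$ elsewhere. Then
\[
U\leq\frac{e(r+d)}{r}+x(\pi-d)=e+x\pi+d\Big(\frac er-x\Big)\leq e+x\pi.
\]

\emph{Step 2: total exposure does not rise.} Let $\lambda$ and $\tilde\lambda$ be the largest solutions of~(\ref{steady}) for $(a,\beta)$ and $(b,\beta)$. If $\lambda=0$, then $\tilde\lambda=0$, since $C(b)\leq C(a)$. If $\lambda>0$, then~(\ref{exposure}) gives $\beta\,\E[b\,\phi(\lambda b/r)]/\E b\leq\lambda/r$, so $\tilde\lambda\leq\lambda/r$ by~(\ref{super}). In both cases,
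\begin{equation}
\label{total}
\tilde\lambda\,\E b\leq\lambda\,\E a.
\end{equation}

\emph{Step 3: prevalence does not rise.} If $\tilde\lambda\leq\lambda$, then Jensen's inequality and $m\leq1$ give $\E[\phi(\tilde\lambda b)\mid a]\leq\phi(\lambda a)$, which suffices.

Suppose $\tilde\lambda>\lambda$. Let $W=\lambda/\beta$ and $\tilde W=\tilde\lambda/\beta$ be the pool prevalences. By the definition of $K$,
\[
P(a,\beta)=\E K(\lambda a)+\lambda(1-W)\E a,\qquad
P(b,\beta)=\E K(\tilde\lambda b)+\tilde\lambda(1-\tilde W)\E b.
\]
Because $K'\leq\phi$ and $\phi$ is increasing,
\[
\E K(\tilde\lambda b)-\E K(\lambda b)\leq(\tilde\lambda-\lambda)\,\E[b\,\phi(\tilde\lambda b)]
=(\tilde\lambda-\lambda)\tilde W\E b=\tilde\lambda(\tilde W-W)\E b.
\]
Therefore $P(b,\beta)\leq\E K(\lambda b)+\tilde\lambda(1-W)\E b$. Since $\E[b^2\mid a]\leq a^2$, Lemma~\ref{lem:regular} and Jensen's inequality give $\E K(\lambda b)\leq\E K(\lambda a)$. Combining this with~(\ref{total}) and $W\leq1$ proves $P(b,\beta)\leq P(a,\beta)$.
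\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:groups}]
Given the matrix, hazards depend only on activity relative to the group mean. So normalise $\E_ga=\E_gb=1$. By regressivity, $k_g$ is the value of~(\ref{kappa}) in group $g$, and $v=b/(a\sqrt{k_g})$ is admissible there.

In the SIS epidemic, the hazards in group $g$ under the programme and in the comparison epidemic are $av\xi_g$ and $a\lambda_g$, where
\[
\xi_{g,t}=\sum_j\sqrt{k_gk_j}\,M_{gj}\,\E_j\big[avY_t[av\xi_j]\big],\qquad
\lambda_{g,t}=\sum_jM'_{gj}\,\E_j\big[aY_t[a\lambda_j]\big].
\]
The derivation of~(\ref{both}) and~(\ref{gron1}) is valid for any nonnegative locally bounded paths, so both hold in each group. Hence $\delta_t:=\max_g(\xi_{g,t}-\lambda_{g,t})_+$ is at most a constant times $\int_0^t\delta_s\,ds$. Gr\"onwall's inequality gives $\delta=0$, and~(\ref{lip}) and~(\ref{both}) give the claim.

In the SIR epidemic, cumulative hazards in group $g$ are $av\Xi_g$ and $a\Lambda_g$, where
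\[
\Xi_g(t)=\sum_j\sqrt{k_gk_j}\,M_{gj}F_{j,t}(v,\Xi_j),\qquad
\Lambda_g(t)=\sum_jM'_{gj}F_{j,t}(1,\Lambda_j),
\]
and $F_{j,t}$ is $F_t$ computed in group $j$. Inequality~(\ref{gron2}) in each group and Gr\"onwall's inequality give $\Xi_g\leq\Lambda_g$ for all $g$. The claim follows from~(\ref{key2}).

Finally, let $S=\operatorname{diag}(\sqrt{k_g})$ and $D=\operatorname{diag}(D_g(a))$. If $M'=SMS$, then the two reproduction numbers are the spectral radii of $DS^2M$ and $DSMS=S^{-1}(DS^2M)S$, which are equal.
\end{proof}

\end{document}
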